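# Tamed Langevin Sampling without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamed Langevin algorithms are designed for potentials with superlinearly growing gradients. Their known complexity bounds require polynomial growth and contain a power of the dimension that increases with the degree. We remove both restrictions. If the potential is weakly convex and the target satisfies a Poincaré inequality, a clipped Langevin scheme samples in polynomial time from a cold start and stays accurate at all later times. No growth, smoothness or dissipativity is assumed, and the potential may be infinite outside a convex set. The only regularity entering the bound is that of the potential on a single ball. For well-conditioned log-Sobolev targets, total variation error $\varepsilon$ takes $\tilde O(d^3/\varepsilon^4)$ steps. This falls to $\tilde O(d/\varepsilon^2)$ when the squared local slope has mean $O(d)$ under the target. The proof replaces moment estimates with a Wasserstein Moreau envelope of the relative entropy.

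## 1. Introduction

Many tasks in statistics, physics and machine learning require samples from a distribution $\pi\propto e^{-u}$ on $\mathbb R^d$. For regular potentials $u$, this distribution is invariant for the Langevin equation
$$dX_t=-h(X_t)\,dt+\sqrt2\,dB_t,\qquad h=\nabla u.\tag{LSDE}$$
Its Euler discretization, with step-size $\lambda$ and independent standard Gaussian vectors $\xi_n$, is the *unadjusted Langevin algorithm*
$$\theta_{n+1}=\theta_n-\lambda h(\theta_n)+\sqrt{2\lambda}\,\xi_{n+1}.\tag{ULA}$$

When $h$ is Lipschitz, (ULA) has polynomial complexity under log-concavity [11], a logarithmic Sobolev inequality (LSI) [31], or a Poincaré inequality (PI) [2, 10]. When $h$ grows superlinearly, the chain can be transient and its moments can diverge [16, 29]. *Taming* [17] restores stability by replacing $h$ with a smaller drift $h_\lambda$. It was brought to sampling in [6].

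Lytras and Mertikopoulos [22] asked how to sample efficiently when both log-concavity and linear gradient growth fail. They obtained guarantees for tamed schemes under PI, alongside the LSI results of [24]. Later work improved the dependence on the accuracy [23, 25] and allowed nonsmooth potentials [21].

All these results assume dissipativity and a bound $|h(x)|\lesssim 1+|x|^{2l}$. They control the error through moments of the iterates, which leads to a factor $d^{\Omega(l)}$. The guarantees are therefore exponential in the degree. They do not cover exponential growth, barriers or constraints.

**Contributions in the context of related work.** We address the following question.

> *Must the growth of the gradient enter the cost of a tamed sampler at all?*

We show that it need not. Isoperimetry and weak convexity (WC), that is, a lower bound on the curvature, suffice for a polynomial bound with absolute exponents (Theorem 1 and Corollary 1). The same scheme is faster when the slope of $u$ is moderate *on average under $\pi$*, however large it is elsewhere (Theorem 2). Tables 1 and 2 give the comparison.

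| | Geometry | Growth of $h$ | Smoothness | Dissipativity |
|---|---|---|---|---|
| [22, Thms. 1, 2] | PI + WC, or LSI | polynomial | polynomially bounded derivatives | weak |
| [23], kTULA | LSI + WC | polynomial | polynomially Lipschitz Hessian | quadratic |
| [21] | WC, strongly convex at infinity | polynomial | none | quadratic (implied) |
| This paper | PI + WC | arbitrary | none | none |

**Table 1.** Assumptions.

| | Under LSI | Under PI |
|---|---|---|
| [22] | $d^{\max\{2,l'+1\}(2l+1)}\varepsilon^{-2}$ | $\mathrm{poly}_{l,l'}(d)\,\varepsilon^{-6}$ |
| [23], kTULA | $d^{3(l+1)/2}\varepsilon^{-1}$ | not covered |
| [21], in $W_2$ | $d^{4l}\varepsilon^{-4}$ | not covered |
| Theorem 1 | $d^3\varepsilon^{-4}$ | $d^8\varepsilon^{-4}$ |
| Theorem 2(a) | $d\,\varepsilon^{-2}$ | $d^3\varepsilon^{-2}+d^8$ |

**Table 2.** Steps to total variation error $\varepsilon$, up to logarithms. Here $l'$ is the growth exponent of the Hessian. The curvature and isoperimetric constants are of order one, and the second moment is $O(d)$. For Theorem 1, $u$ is $O(\sqrt d)$-Lipschitz on the unit ball, which the growth bound above implies for every $l$. For Theorem 2(a), the squared local slope has mean $O(d)$.

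For convex potentials, nonsmooth Langevin schemes were analyzed in [14, 20], and bounds in terms of averaged regularity appear in [12, 30]. These works need a Lipschitz or growth bound, or a proximal oracle. The high-accuracy gradient sampler of [8] needs a globally Hölder gradient. To our knowledge, Theorem 1 is the first polynomial guarantee for an explicit Langevin scheme on the whole class of weakly convex Poincaré targets.

The results have three limits.

- With function values, one can instead run a general log-concave sampler [19] inside the proximal sampler [9]. That route has polylogarithmic dependence on $1/\varepsilon$, but the bounds of [19] are at least quadratic in $d$.
- For smooth potentials, the dependence on $\varepsilon$ in [23] is better than ours. Under our assumptions, the orders in the step-size cannot be improved (Proposition 1).
- If $u$ is only locally weakly convex, its local curvature constant enters our bounds, and that constant can grow with the degree.

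## 2. Setup and blanket assumptions

### 2.1. Notational conventions

We write $B_R$ for the closed ball of radius $R$ about the origin, where the algorithm starts. We normalize $u$ so that $\int e^{-u}=1$; the algorithm never uses this normalization. Absolutely continuous measures are identified with their densities. We set
$$H_\pi(\nu)=\int\nu\log\frac\nu\pi,\qquad \mathcal S(\nu)=\int\nu\log\nu,\qquad \mathrm{Hel}^2(\nu,\pi)=\int(\sqrt\nu-\sqrt\pi)^2 .$$
Recall that $\|\nu-\pi\|_{\rm TV}^2\le\mathrm{Hel}^2(\nu,\pi)\le H_\pi(\nu)$. The quadratic Wasserstein distance is $W_2$.

The *local slope* $\ell_r(z)$ is the Lipschitz constant of $u$ on the open ball of radius $r$ about $z$. It is infinite if $u$ is not finite on that ball. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of the parameters.

### 2.2. Blanket assumptions

Let $u\colon\mathbb R^d\to(-\infty,+\infty]$ be Borel. The scheme has a radius parameter $R$, and we put $\Omega=B_{8R}$.

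**Assumption 1.** There is $\alpha>0$ such that, for all bounded Lipschitz $\phi$,
$$\operatorname{Var}_\pi(\phi)\le\frac1\alpha\int|\nabla\phi|^2\,d\pi.\tag{PI}$$

We obtain better bounds under the stronger inequality
$$\int\phi^2\log\frac{\phi^2}{\int\phi^2d\pi}\,d\pi\le\frac2\alpha\int|\nabla\phi|^2\,d\pi.\tag{LSI}$$
In either case $\pi$ has finite moments. We fix $m$ with $\int|x|^2d\pi\le m^2$.

**Assumption 2.** There is $K\ge\alpha$ such that
$$u+\tfrac K2|\cdot|^2\ \text{ is convex on }\Omega.\tag{WC}$$

We write $\kappa=K/\alpha$. Any potential with a locally Lipschitz gradient satisfies Assumption 2 for some $K$ depending on $R$.

The set $\mathcal D=\{x\in\Omega:u(x)<\infty\}$ is convex. It has nonempty interior for the radii used below, and $u_*=\inf_\Omega u$ is finite. For $x\in B_R$, a Borel oracle returns one of two objects.

- If $x\in\operatorname{int}\mathcal D$, it returns a subgradient $h(x)$, so that
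$$u(y)\ge u(x)+\langle h(x),y-x\rangle-\tfrac K2|y-x|^2\qquad(y\in\Omega).\tag{2.1}$$
- Otherwise, it returns a unit vector $\mathbf n(x)$ with $\langle\mathbf n(x),x-y\rangle\ge0$ for all $y\in\mathcal D$.

The second case never occurs for a finite potential.

### 2.3. The failure of growth-based taming

The first scheme of [22] divides the superlinear part of the drift by $1+\sqrt\lambda|x|^{2l}$. Take $u(x)=\sum_i x_i^k$ with $k$ even, which forces $2l\ge k-1$. A typical point has $|x|\asymp\sqrt d$, so the denominator is close to one there only if $\lambda\ll d^{-(k-1)}$. Yet the gradient at such a point has size $O(\sqrt d)$. For $u(x)=\sum_i\cosh x_i$, no exponent $l$ is available.

The error metric must also change. If $u(x)=e^{x^4}$, or if $u$ encodes a constraint, every law obtained by adding Gaussian noise has infinite relative entropy. We therefore use the Hellinger distance, which controls total variation. Corollary 2 recovers relative entropy under polynomial growth.

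## 3. Tamed scheme and main results

### 3.1. Taming by clipping

Set
$$M=KR^2+d\log(R^2/\lambda),\qquad G=7\sqrt{M/\lambda}.$$
The tamed drift is
$$h_\lambda(x)=\begin{cases}h(x)/\max\{1,|h(x)|/G\},&x\in B_R\cap\operatorname{int}\mathcal D,\\ G\,\mathbf n(x),&x\in B_R\setminus\operatorname{int}\mathcal D,\\ x/\lambda,&x\notin B_R.\end{cases}$$
The *clipped tamed unadjusted Langevin algorithm* is
$$\theta_0\sim N(0,2\lambda I),\qquad\theta_{n+1}=\theta_n-\lambda h_\lambda(\theta_n)+\sqrt{2\lambda}\,\xi_{n+1}.\tag{c-TULA}$$
We write $\rho_n$ for the law of $\theta_n$. Each step makes at most one oracle call, and an iterate outside $B_R$ is reset to the origin. Clipping the Langevin drift goes back to [29], and discarding trajectories that leave a large ball to [27].

To specify the radius, put
$$\Delta=-\log\int_\Omega e^{-K|y|^2}d\pi,\qquad\Gamma=-\log\big(\pi(B_{R/4}^c)+e^{-KR^2/2}\big)-\Delta.$$
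We call $(\lambda,R)$ *admissible* if
$$\lambda\le\frac1{eK},\qquad R\ge\max\{4m,\alpha^{-1/2}\},\qquad\Gamma\ge4\log\frac1{\lambda K}.\tag{3.1}$$
Lemma A.1 shows that $\Delta\le1+2Km^2$. It also shows that, for $\lambda\le 1/(eK)$ and $t\ge\Delta+4\log(1/\lambda K)$, it suffices to take
$$R\ge4m+8t/\sqrt\alpha\ \text{ under (PI)},\qquad R\ge4m+8\sqrt{t/\alpha}\ \text{ under (LSI)}.\tag{3.2}$$

The two isoperimetric cases differ only through the constants
$$(\beta,Q)=\Big(\frac{\alpha}{KR^2},\ \kappa KR^2\Big)\ \text{ under (PI)},\qquad(\beta,Q)=(\alpha,\kappa^2)\ \text{ under (LSI)}.$$
We say that (c-TULA) *has bias $\eta$* if
$$\mathrm{Hel}^2(\rho_n,\pi)\le C\eta\quad\text{and}\quad W_2^2(\rho_n,\pi)\le\frac{C\alpha}{\beta^2}\,\eta\qquad\text{for all }n\ge n_0:=\Big\lceil\frac{C\log(R^2/\lambda)}{\beta\lambda}\Big\rceil.$$

### 3.2. Taming without regularity

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(\lambda,R)$ be admissible. Suppose that $u\le u_*+D$ on some ball of radius $r_0$ contained in $B_{R/4}$. Then (c-TULA) has bias*
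$$\eta=\frac{\kappa(M+D)\sqrt{\lambda M}}{r_0},$$
*provided that $\eta\le c$.*

Such a ball always exists, since $u$ is locally bounded on $\operatorname{int}\mathcal D$. Some inner scale like $r_0$ is unavoidable, because $\rho_n$ has variance at least $2\lambda$ in every direction. Choosing the ball around the starting point gives the following.

**Corollary 1.** *Let $u+\frac K2|\cdot|^2$ be convex on $\mathbb R^d$, let (PI) hold, and let $u$ be finite and $L$-Lipschitz on $B_1$. For $\varepsilon\in(0,1)$, one can choose $\lambda$ and $R$ so that $\|\rho_n-\pi\|_{\rm TV}\le\varepsilon$ for all $n\ge n_0$, where*
$$n_0=\tilde O\Big(\frac{\kappa^2M(M+LR)^2}{\beta\,\varepsilon^4}\Big).$$
*This is bounded by a polynomial of absolute degree in $d,K,1/\alpha,m,L,1/\varepsilon$.*

### 3.3. Taming under averaged regularity

Define
$$J_r=\int\ell_r^2\,d\pi,\qquad J=4\int|\nabla\sqrt\pi|^2,$$
with $J=\infty$ unless $\sqrt\pi\in H^1(\mathbb R^d)$. For smooth $u$, $J$ is the Fisher information $\int|\nabla u|^2d\pi$.

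**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(\lambda,R)$ be admissible. Then (c-TULA) has bias $\eta$ in each of the following cases, provided that $\eta\le c$.*

*(a) $\eta=\kappa\lambda(J_r+Kd)$, where $0<r\le R/4$ and $\lambda\le cr^2/(Q^2M)$.*

*(b) $\eta=\kappa Q^2Md\,\lambda(J+K)$.*

Both averages are taken under $\pi$, although the chain starts cold and may cross regions of exponentially small mass. Part (b) also covers singular potentials for which every $J_r$ is infinite.

Since (WC) is needed only on a ball, Theorem 2 applies to all three settings of [22], with or without global weak convexity.

**Corollary 2.** *Suppose that (PI) holds and that $|\nabla u(x)-\nabla u(y)|\le L'(1+|x|+|y|)^{l'}|x-y|$ for all $x,y$. For suitable parameters, $H_\pi(\rho_n)\le\varepsilon$ for all $n\ge n_0=\tilde O(1/\varepsilon)$. The implied constants depend on $u$.*

For comparison, [22, Theorem 1] gives $\tilde O(\varepsilon^{-3})$ and also assumes dissipativity, global weak convexity and bounds on higher derivatives. The regularized scheme of [22, Theorem 3] drops weak convexity, keeps the other two assumptions, and has an exponent greater than one.

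The reset makes our bounds uniform in time. It is not needed to produce a sample.

**Corollary 3.** *In the setting of Corollary 1, apply the clipped drift on all of $\mathbb R^d$, with no reset. For suitable $\lambda$ and $G$, and some $n$ polynomial in the same parameters, the $n$-th iterate is within $\varepsilon$ of $\pi$ in total variation. Under (LSI), with the normalization of Table 2 and $J_1=O(d)$, one can take $n=\tilde O(d/\varepsilon^2)$.*

Finally, no other choice of drift improves the order in $\lambda$ in Theorem 1 or Theorem 2(a).

**Proposition 1.** *Let $d=1$, $\lambda\le1$ and $\pi\propto\exp(-100\lambda^{-1/2}(|x|-1)_+)$. Every law $\rho=\mu*N(0,2\lambda)$ satisfies $\mathrm{Hel}^2(\rho,\pi)\ge\sqrt\lambda/300$. For this family, Theorems 1 and 2(a) both give $\eta=\tilde O(\sqrt\lambda)$ as $\lambda\to0$.*

## 4. Proof outline and technical innovations

We never compare the scheme with (LSDE). As in Durmus, Majewski and Miasojedow [14], we estimate how one step changes the Wasserstein distance to a reference measure. Their argument needs convexity and a gradient or smoothness bound. The following steps remove both requirements.

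**Step 1: The envelope.** Davis and Drusvyatskiy [13] analyze weakly convex optimization through the Moreau envelope. We use its Wasserstein version
$$\Phi(\mu)=\inf_{\nu(\Omega)=1}\big\{H_\pi(\nu)+KW_2^2(\mu,\nu)\big\},\tag{4.1}$$
whose minimizer is a step of the scheme of Jordan, Kinderlehrer and Otto [18]. The envelope is finite even when $H_\pi(\mu)$ is not. One step decreases it by a Fisher information term, up to an error involving $\lambda^2|h_\lambda|^2$.

**Step 2: The anchor.** At a clipped point, this error is at least as large as the squared length of the noise. To cancel it, we add a small multiple of $W_2^2(\mu,\sigma)$ to $\Phi$, where $\sigma$ is a fixed measure charging points of moderate slope. By weak convexity, a large drift moves the chain closer to every such point, by an amount that outweighs the error. Interior balls play a related role for reflected and multivalued equations [7, 20]. The stability of clipping in optimization is studied in [26].

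**Step 3: The surrogate potential.** Clipping loses the term $u(x)$ in the subgradient inequality, and that term is needed to balance the entropy of the noise. The anchor leaves a surplus of $\lambda G^2$ at every clipped point, which we use in its place. The resulting potential agrees with $u$ wherever no taming occurs, and gives negligible mass to all other points.

**Step 4: The reset.** Moving far-away mass to the origin increases $\Phi$ by at most $(\lambda K)^2$. This replaces dissipativity. It also bounds $d\nu/d\pi$ for the minimizer $\nu$ in (4.1), so that (PI) gives exponential decay.

Together these give a template inequality (Proposition A.7). We pass from Fisher information to Hellinger distance through (PI), as in [2, 22], and from time averages to the last iterate by data processing.

## 5. Examples

The examples use the Bakry–Émery criterion and the Holley–Stroock perturbation principle [1].

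**The double well.** Let $u=(|x|^2-1)^2$, up to a constant, as in [22]. Then $K=4$. The potential differs by a bounded amount from $|x|^2+(|x|^2-\frac32)_+^2$, so (LSI) holds with an absolute constant. Integration by parts gives
$$4\int(|x|^6-|x|^4)\,d\pi=(d+2)\int|x|^2d\pi.$$
Hence $\int|x|^6d\pi$ and $J_1$ are $O(d^{3/2})$, and Theorem 2(a) gives $\tilde O(d^{3/2}/\varepsilon^2)$ steps. The dimension factors in Table 2 are $d^{12}$ for [22] and $d^{15/4}$ for [23].

**Exponential growth.** Let $u=\frac12\langle x,\Sigma x\rangle+\sum_i(\cosh x_i+|x_i|)$ with $0\preceq\Sigma\preceq CI$. This potential is even and $1$-strongly convex, so its coordinates are uniformly sub-Gaussian. Since $\ell_1(x)^2\le C\sum_ie^{2|x_i|}$, we have $J_1=O(d)$, and $\tilde O(d/\varepsilon^2)$ steps suffice.

**Hard constraints.** Let $u=\frac12|x|^2+\psi(x)$ on a closed convex set containing $B_1$, and $u=\infty$ elsewhere. Let $\psi$ be bounded, Lipschitz and weakly convex, with constants of order one. Then (LSI) holds with $\alpha$ of order one, and $m^2=O(d)$. Corollary 1 gives $\tilde O(d^3/\varepsilon^4)$ steps, without projections or a Metropolis filter.

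## Appendix A. Preliminary steps and lemmas

### A.1. Known inequalities

We use the following published results.

**(F1)** Under (PI), $\pi(|x|>m+t)\le3e^{-\sqrt\alpha t}$ for $t\ge0$ [5]. Under (LSI), this probability is at most $e^{-\alpha t^2/2}$, and (PI) holds with the same $\alpha$ [1].

**(F2)** Under (LSI), $W_2^2(\nu,\pi)\le\frac2\alpha H_\pi(\nu)$ [4]. Under (PI), $W_2^2(\nu,\pi)\le\frac4\alpha\operatorname{Var}_\pi(d\nu/d\pi)$. The latter follows from $W_2(\nu,\pi)\le2\|\nu-\pi\|_{\dot H^{-1}(\pi)}$ [28].

**(F3)** Let $\mu,\nu$ have finite second moments, let $\mathcal S(\nu)<\infty$, and put $\rho=\mu*N(0,2\lambda I)$. Then, by [14, Lemma 5],
$$W_2^2(\rho,\nu)\le W_2^2(\mu,\nu)+2\lambda\big(\mathcal S(\nu)-\mathcal S(\rho)\big).$$
Adding independent noise to an optimal coupling also gives $W_2^2(\rho,\nu)\le W_2^2(\mu,\nu)+2\lambda d$.

We also need the standard bounds, for $a\ge0$ and $k>0$,
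$$(\sqrt a-\sqrt k)^2\le a\log\frac ak-a+k\le\Big(2+\log_+\frac ak\Big)(\sqrt a-\sqrt k)^2.\tag{A.1}$$

**Lemma A.1.** *If $R\ge4m$, then $\Delta\le1+2Km^2$. If $\lambda\le1/(eK)$, $t\ge\Delta+4\log(1/\lambda K)$ and (3.2) holds, then $\Gamma\ge t-\Delta$ and $(\lambda,R)$ is admissible.*

From now on, Assumptions 1 and 2 hold and $(\lambda,R)$ is admissible. In particular,
$$KR^2\ge\kappa\ge1,\qquad\frac{R^2}\lambda\ge\frac1{\lambda K}\ge e,\qquad\pi(B_R)\ge\frac12,\qquad\pi(B_{R/4}^c)\le(\lambda K)^4.\tag{A.2}$$

### A.2. Properties of the envelope

**Lemma A.2.** *Let $\mu$ be a probability measure on $B_{2R}$. There is a continuous $f\colon B_{2R}\to\mathbb R$ such that, with*
$$g(y)=\max_{x\in B_{2R}}\{f(x)-K|x-y|^2\},\qquad\nu=\mathbf 1_\Omega\,e^g\pi,$$
*$\nu$ is a probability measure, $\max f\le10KR^2$, and*
$$\Phi(\mu)=\int f\,d\mu=H_\pi(\nu)+KW_2^2(\mu,\nu),\qquad I:=\int|\nabla g|^2d\nu=4K^2W_2^2(\mu,\nu).$$

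We call $\nu$ the *proximal measure* of $\mu$.

**Lemma A.3.** *In the setting of Lemma A.2, put $I'=I+5\lambda K^2$. Then*
$$\mathrm{Hel}^2(\nu,\pi)\le I'/\alpha,\qquad H_\pi(\nu)\le12I'/\beta,\qquad K^2W_2^2(\nu,\pi)\le CQI'.\tag{A.3}$$
*Moreover, every probability measure $\sigma$ on $\Omega$ satisfies*
$$K^2W_2^2(\sigma,\pi)\le C\alpha Q\,H_\pi(\sigma).\tag{A.4}$$

**Lemma A.4.** *Let $\mu',\mu''$ be probability measures with finite second moments and $\mu''(B_R)=0$. For $q\in(0,1)$,*
$$\Phi\big((1-q)\mu'+q\delta_0\big)\le\Phi\big((1-q)\mu'+q\mu''\big)-\tfrac12\Gamma q+(\lambda K)^2.$$

### A.3. Establishing the template inequality

For $0<r\le R/4$ and a probability measure $\sigma$ on $B_{R/4}$, put
$$s=\frac rG,\qquad\gamma=\frac{6\lambda}s=\frac{42\sqrt{\lambda M}}r,$$
$$\mathcal E=\lambda Kd+\lambda\int\ell_r^2\,d\sigma+\gamma\big(H_\pi(\sigma)+KW_2^2(\sigma,\pi)\big).$$
We call $(\sigma,r)$ an *anchor* if $\gamma\le c_0/Q$ and $\mathcal E\le1$. Here $c_0\le\frac12$ is an absolute constant fixed in the proof of Theorem A.8.

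Fix an anchor. Since $G\ge7KR$, we have
$$Ks\le\tfrac14,\qquad\lambda K\le\gamma\le\tfrac12,\qquad r\ge\sqrt\lambda,\qquad\lambda G=\gamma r/6\le R.\tag{A.5}$$

Let $T(x)=x-\lambda h_\lambda(x)$. Let $T_0$ equal $T$ on $B_R$ and the identity outside. Put $b=|h_\lambda|\mathbf 1_{B_R}$. The set of untamed points is
$$U=\{x\in B_R\cap\operatorname{int}\mathcal D:|h(x)|\le G\},$$
and $b=G$ on $B_R\setminus U$. With $A=\lambda G^2=49M$, define
$$\underline u=\begin{cases}u&\text{on }U,\\u_*&\text{on }U^c,\end{cases}\qquad\tilde u(x)=\underline u(x)+A\max\Big\{1,\frac{|x|^2}{R^2}\Big\}\mathbf 1_{U^c}(x).$$

**Lemma A.5.** *For $x\in\mathbb R^d$, $y\in\mathcal D$, and $z\in B_{R/4}$ with $\ell_r(z)<\infty$,*
$$|T_0x-y|^2\le(1+\lambda K)|x-y|^2+2\lambda\big(u(y)-\underline u(x)\big)+\lambda^2b(x)^2,\tag{A.6}$$
$$\begin{aligned}|Tx-z|^2\le{}&(1+2\lambda K)|x-z|^2+2\lambda\big(u(z)+s\ell_r(z)^2-\underline u(x)\big)\\&+(\lambda^2-\lambda s)b(x)^2-\tfrac12|x|^2\mathbf 1_{B_R^c}(x).\end{aligned}\tag{A.7}$$

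**Lemma A.6.** *We have $e^{10KR^2}\int_{U^c}e^{-\tilde u}\,dx\le\lambda K$.*

Put $\mu_0=\delta_0$ and $\mu_{n+1}=T_\#\rho_n$, so that $\rho_n=\mu_n*N(0,2\lambda I)$. By (A.5), each $\mu_n$ is supported in $B_{2R}$. Let $\nu_n$ and $I_n$ be given by Lemma A.2, and set
$$q_n=\rho_n(B_R^c),\qquad\Psi_n=\Phi(\mu_n)+\gamma KW_2^2(\mu_n,\sigma)\ge0.$$

**Proposition A.7.** *For every $n\ge0$,*
$$\Psi_{n+1}\le\Psi_n-\frac\lambda4I_n-\lambda K\,\mathrm{Hel}^2(\rho_n,\nu_n)-\frac\Gamma2q_n+2\lambda\gamma K^2W_2^2(\mu_n,\sigma)+15\lambda K\mathcal E.$$

### A.4. Convergence analysis

**Theorem A.8.** *For any anchor, (c-TULA) has bias $\kappa\mathcal E$. Moreover, for all $n$,*
$$\sum_{k<n}q_k\le\frac{C(1+Km^2+n\lambda K\mathcal E)}\Gamma.\tag{A.8}$$

## Appendix B. Proof section

### B.1. Proof of preliminary statements

**Proof of (A.1).** Take $k=1$ and $a=x^2$. The lower bound follows from $\log x\ge1-1/x$. For the upper bound, consider the right side minus the middle term. For $x\le1$ it equals $3x^2-4x+1-2x^2\log x$, which is nonincreasing and vanishes at $1$. For $x\ge1$ it equals $3x^2-4x+1-2(2x-1)\log x$, which is convex there and has a double zero at $1$. ∎

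**Proof of Lemma A.1.** Markov's inequality gives $\pi(|y|^2\le2m^2)\ge\frac12$, which bounds $\Delta$. Under (3.2), (F1) gives $\pi(B_{R/4}^c)\le3e^{-2t}$, and $KR^2/2\ge32t$. Since $t\ge4$, it follows that $\pi(B_{R/4}^c)+e^{-KR^2/2}\le e^{-t}$. ∎

### B.2. The envelope

**Proof of Lemma A.2.** We use Gangbo's first-variation argument [15]. For $f\in C(B_{2R})$, let $g_f$ be the transform in the statement, and put
$$F(f)=\int f\,d\mu-\log\int_\Omega e^{g_f}d\pi.$$
For any probability measure $\nu'$ on $\Omega$, we have $\int f\,d\mu\le\int g_f\,d\nu'+KW_2^2(\mu,\nu')$. The Gibbs variational principle then gives $F(f)\le\Phi(\mu)$.

Replacing $f$ by $\min_{y\in\Omega}\{g_f(y)+K|\cdot-y|^2\}$ does not decrease $f$ and leaves $g_f$ unchanged on $\Omega$. The new function is $20KR$-Lipschitz. Since $F$ is continuous and invariant under adding constants, the Arzelà–Ascoli theorem gives a maximizer $f$. Normalize it so that $\int_\Omega e^gd\pi=1$, where $g=g_f$.

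The function $g$ is locally Lipschitz. At each point $y$ of differentiability, the maximum defining $g(y)$ is attained only at
$$x(y)=y+\frac{\nabla g(y)}{2K}.$$
For continuous $\varphi$, the derivative of $g_{f+t\varphi}(y)$ at $t=0$ is therefore $\varphi(x(y))$. The difference quotients are bounded by $\|\varphi\|_\infty$, so optimality of $f$ gives $\int\varphi\,d\mu=\int\varphi(x(y))\,d\nu$. Thus $x(\cdot)$ pushes $\nu$ to $\mu$, and
$$F(f)=\int f\,d\mu=\int\big(g(y)+K|x(y)-y|^2\big)d\nu\ge H_\pi(\nu)+KW_2^2(\mu,\nu)\ge\Phi(\mu).$$
Equality holds throughout, which proves both identities.

Finally, $g\ge\max f-9KR^2$ on $B_R$. Since $\pi(B_R)\ge\frac12$, the normalization gives $\max f\le9KR^2+\log2\le10KR^2$. ∎

**Proof of Lemma A.3.** Let $\zeta=\pi(\Omega^c)\le\lambda K$. For $|y|>8R$,
$$g(y)\le10KR^2-K(|y|-2R)^2\le-\tfrac25K|y|^2,\qquad|\nabla g(y)|\le\tfrac52K|y|.$$
Hence $e^g\le1$, $|g|e^g\le1$ and $|\nabla g|^2e^g\le K$ outside $\Omega$. The function $\phi=e^{g/2}$ is bounded and Lipschitz, with
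$$\int|\nabla\phi|^2d\pi\le\tfrac14(I+K\zeta).$$

*Hellinger distance.* Put $\phi_0=\phi\mathbf 1_\Omega$. Then $\int\phi_0^2d\pi=1$ and $\int(\phi-\phi_0)^2d\pi\le\zeta$. By (PI) and $K\ge\alpha$,
$$\mathrm{Hel}^2(\nu,\pi)=2\Big(1-\int\phi_0\,d\pi\Big)\le2\operatorname{Var}_\pi(\phi_0)\le4\operatorname{Var}_\pi(\phi)+4\zeta\le I'/\alpha.$$

*Under (LSI).* The number $Z=\int e^gd\pi$ lies in $[1,1+\zeta]$, so
$$H_\pi(\nu)-3\zeta\le\int ge^gd\pi-Z\log Z\le\frac{I+K\zeta}{2\alpha}.$$
Thus $H_\pi(\nu)\le I'/\alpha$. Both Wasserstein bounds follow from (F2).

*Under (PI).* Since $d\nu/d\pi\le e^{10KR^2}$, (A.1) gives $H_\pi(\nu)\le12KR^2\,\mathrm{Hel}^2(\nu,\pi)$. This proves the entropy bound. Both Wasserstein bounds will follow from
$$W_2^2(\sigma,\pi)\le CR^2\,\mathrm{Hel}^2(\sigma,\pi)\qquad\text{for }\sigma\ll\pi\text{ supported in }\Omega.$$

To prove this, let $p=d\sigma/d\pi$, $a=\int(p-4)_+d\pi$ and $\sigma'=(\min\{p,4\}+a)\pi$. Then
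$$a\le4\,\mathrm{Hel}^2(\sigma,\pi),\qquad\operatorname{Var}_\pi\Big(\frac{d\sigma'}{d\pi}\Big)\le\int(\min\{p,4\}-1)^2d\pi\le9\,\mathrm{Hel}^2(\sigma,\pi).$$
The measures $\sigma$ and $\sigma'$ share all but mass $a$, so $W_2^2(\sigma,\sigma')\le2a(64R^2+m^2)$. Apply (F2) to $\sigma'$, and use $m\le R$ and $1/\alpha\le R^2$. ∎

**Proof of Lemma A.4.** Write $\mu=(1-q)\mu'+q\mu''$, and let $\mathrm{ent}(q)$ be the binary entropy. Take any $\nu$ on $\Omega$ with $H_\pi(\nu)<\infty$. Splitting an optimal coupling gives $\nu=(1-q)\nu'+q\nu''$ with
$$W_2^2(\mu,\nu)\ge(1-q)W_2^2(\mu',\nu')+qW_2^2(\mu'',\nu'').$$
Since $\nu\ge(1-q)\nu'$ and $\nu\ge q\nu''$, we also have $H_\pi(\nu)\ge(1-q)H_\pi(\nu')+qH_\pi(\nu'')-\mathrm{ent}(q)$. Hence
$$\Phi(\mu)\ge(1-q)\Phi(\mu')+q\Phi(\mu'')-\mathrm{ent}(q).$$

The Gibbs variational principle gives $\Phi(\delta_0)=\Delta$ and
$$\Phi(\mu'')\ge-\log\int e^{-K(R-|y|)_+^2}d\pi\ge\Delta+\Gamma.$$
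Also, $\Phi$ is convex under mixtures, because $H_\pi$ is convex and $W_2^2$ is jointly convex. Therefore
$$\Phi\big((1-q)\mu'+q\delta_0\big)\le(1-q)\Phi(\mu')+q\Delta\le\Phi(\mu)+\mathrm{ent}(q)-q\Gamma.$$
To finish, note that $\mathrm{ent}(q)-q\Gamma/2\le\log(1+e^{-\Gamma/2})\le(\lambda K)^2$ by (3.1). ∎

### B.3. The template inequality

**Proof of Lemma A.5.** First let $x\in B_R$. We claim that
$$\langle h_\lambda(x),x-y\rangle\ge\underline u(x)-u(y)-\tfrac K2|x-y|^2\qquad(y\in\mathcal D).\tag{B.1}$$
On $U$ this is (2.1). Outside $U$ the right side is nonpositive, which settles the case $h_\lambda=G\mathbf n$. In the remaining case, (2.1) and $u(x)\ge u_*$ give (B.1) with $h$ in place of $h_\lambda$. A nonpositive lower bound survives multiplication of the left side by a number in $(0,1]$, so the claim holds.

Expanding the square and using (B.1) gives (A.6).

Next, apply (B.1) at $y=z+s'h_\lambda(x)$ with $0<s'<s$. This point satisfies $|y-z|<r$. Letting $s'\uparrow s$, and writing $b=b(x)$, we obtain
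$$\langle h_\lambda(x),x-z\rangle\ge\underline u(x)-u(z)-K|x-z|^2+sb^2-sb\,\ell_r(z)-Ks^2b^2.$$
Since $b\ell_r\le b^2/4+\ell_r^2$ and $Ks\le\frac14$, the last three terms sum to at least $sb^2/2-s\ell_r(z)^2$. Expanding the square gives (A.7).

Now let $|x|>R$. Then $T_0x=x$, $b(x)=0$ and $\underline u(x)=u_*$, so (A.6) is immediate. Also $Tx=0$, and $|z|\le|x|/4$ gives $|z|^2\le|x-z|^2-|x|^2/2$. This proves (A.7). ∎

**Proof of Lemma A.6.** Let $V=\operatorname{vol}(B_R)$. We first show that
$$\log V-u_*\le26M.\tag{B.2}$$
Since $\mathcal S(\sigma)\ge-\log V$, we have $\int u\,d\sigma\le H_\pi(\sigma)+\log V$. As $\mathcal E\le1$, some $z\in B_{R/4}$ satisfies
$$\gamma(u(z)-\log V)+\lambda\ell_r(z)^2\le1.$$
For $|y-z|<\sqrt\lambda\le r$, it follows that
$$\gamma(u(y)-\log V)\le1-\lambda\ell_r(z)^2+\sqrt\lambda\,\ell_r(z)\le2.$$
For $x\in\mathcal D$ we have $|x-y|\le9R$, so (WC) gives
$$u\big((1-\gamma)x+\gamma y\big)-\log V\le(1-\gamma)(u(x)-\log V)+2+11KR^2.$$
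As $y$ varies, the argument on the left covers a ball of radius $\gamma\sqrt\lambda$. The integral of $e^{-u}$ over that ball is at most one. Therefore
$$(1-\gamma)(\log V-u(x))\le d\log\frac R{\gamma\sqrt\lambda}+13KR^2\le13M,$$
where we used $1/\gamma\le1/(\lambda K)\le R^2/\lambda$. Since $\gamma\le\frac12$, this proves (B.2).

Since $A\ge d$, the layer-cake formula gives
$$\int e^{-A\max\{1,|x|^2/R^2\}}dx=V\int_A^\infty e^{-t}(t/A)^{d/2}dt\le2Ve^{-A}.$$
The quantity in the lemma is thus at most $2e^{(10+26-49)M}\le e^{-M}\le\lambda K$. ∎

**Proof of Proposition A.7.** Drop the index $n$, and let $f,g$ be as in Lemma A.2. Put $w=W_2(\mu,\nu)$, $v=W_2(\mu,\sigma)$, and
$$\underline E=\mathcal S(\rho)+\int\underline u\,d\rho,\qquad\tilde E=\mathcal S(\rho)+\int\tilde u\,d\rho.$$
These are finite, since $\underline u$ is bounded by (B.1). The measures $\nu$ and $\sigma$ have bounded support and finite relative entropy, and $u\ge u_*$ on $\Omega$. Hence their entropies and their integrals of $u$ are finite too.

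*Step 1: transport estimates.* Integrate (A.6) and (A.7) against optimal couplings of $\rho$ with $\nu$ and with $\sigma$, and apply (F3). This gives
$$W_2^2(T_{0\#}\rho,\nu)\le w^2+\lambda K(w^2+2\lambda d)+2\lambda\big(H_\pi(\nu)-\underline E\big)+\lambda^2\int b^2d\rho,$$
$$\begin{aligned}W_2^2(T_\#\rho,\sigma)\le{}&v^2+2\lambda K(v^2+2\lambda d)+2\lambda\Big(H_\pi(\sigma)+s\int\ell_r^2d\sigma-\underline E\Big)\\&+(\lambda^2-\lambda s)\int b^2d\rho-\tfrac12\int_{B_R^c}|x|^2d\rho.\end{aligned}$$

Add $\gamma$ times the second inequality to the first. Since $\gamma s=6\lambda$, the coefficient of $\int b^2d\rho$ is $(\gamma-5)\lambda^2\le-2(1+\gamma)\lambda^2$. On $B_R\setminus U$ we have $\lambda b^2=A$. By (A.5), we also have $\gamma R^2\ge8\lambda^2G^2=8\lambda A$. The terms in $b^2$ and $|x|^2$ together are therefore at most $-2\lambda(1+\gamma)(\tilde E-\underline E)$. Hence
$$W_2^2(T_{0\#}\rho,\nu)+\gamma W_2^2(T_\#\rho,\sigma)\le w^2+\gamma v^2+2\lambda\mathcal B,\tag{B.3}$$
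where
$$\mathcal B=\tfrac K2w^2+\gamma Kv^2+H_\pi(\nu)+\gamma H_\pi(\sigma)+6\lambda\int\ell_r^2d\sigma+2\lambda Kd-(1+\gamma)\tilde E.$$

*Step 2: lower bounds on $\tilde E$.* Let $k=e^{g-\tilde u}$. Then $k=\nu$ on $U$. Since $g\le10KR^2$, Lemma A.6 gives $\int_{U^c}k\le\lambda K$. Consequently,
$$1-\int k\ge\nu(U^c)-\lambda K\ge\int(\sqrt k-\sqrt\nu)^2-2\lambda K.$$
By (A.1) and the triangle inequality,
$$\tilde E-\int g\,d\rho=\int\rho\log\frac\rho k\ge\int(\sqrt\rho-\sqrt k)^2+1-\int k\ge\tfrac12\mathrm{Hel}^2(\rho,\nu)-2\lambda K.$$
For $x\in B_{2R}$ we have $g(x+\sqrt{2\lambda}\,\xi)\ge f(x)-2\lambda K|\xi|^2$. Thus $\int g\,d\rho\ge\Phi(\mu)-2\lambda Kd$, and
$$\tilde E\ge H_\pi(\nu)+Kw^2+\tfrac12\mathrm{Hel}^2(\rho,\nu)-4\lambda Kd.$$
Applying (A.1) with $k=e^{-\tilde u}$ instead gives $\tilde E\ge-\lambda K$.

*Step 3: conclusion.* Use the first lower bound for $\tilde E$ and the second for $\gamma\tilde E$. We get
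$$\mathcal B\le-\tfrac K2w^2-\tfrac12\mathrm{Hel}^2(\rho,\nu)+\gamma Kv^2+7\mathcal E.$$
Apply Lemma A.4 with $\mu'=T_\#\rho(\cdot\mid B_R)$ and $\mu''=\rho(\cdot\mid B_R^c)$. Then use $\nu$ as a competitor in (4.1):
$$\Phi(T_\#\rho)\le H_\pi(\nu)+KW_2^2(T_{0\#}\rho,\nu)-\tfrac12\Gamma q+(\lambda K)^2.$$
Add $\gamma KW_2^2(T_\#\rho,\sigma)$ and insert (B.3). The result follows from $K^2w^2=I/4$ and $\lambda K\le\mathcal E$. ∎

### B.4. Proof of Theorem A.8

*Absorbing the anchor term.* By the triangle inequality and (A.3),
$$2\gamma K^2W_2^2(\mu_n,\sigma)\le\tfrac32\gamma I_n+C\gamma Q(I_n+5K\mathcal E)+6K\mathcal E\le\tfrac18I_n+7K\mathcal E,\tag{B.4}$$
once $c_0$ is small enough. Proposition A.7 becomes
$$\Psi_{n+1}\le\Psi_n-\tfrac\lambda8I_n-\lambda K\,\mathrm{Hel}^2(\rho_n,\nu_n)-\tfrac\Gamma2q_n+22\lambda K\mathcal E.\tag{B.5}$$
The initial value satisfies
$$\Psi_0\le\Delta+2\gamma Km^2+2\mathcal E\le3+3Km^2\le4KR^2.$$
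Summing (B.5) proves (A.8).

*Exponential decay.* By (A.3), (B.4) and $\beta\le K$,
$$\Psi_n=H_\pi(\nu_n)+\frac{I_n}{4K}+\gamma KW_2^2(\mu_n,\sigma)\le\frac C\beta(I_n+K\mathcal E).$$
Thus $\Psi_{n+1}\le(1-c\beta\lambda)\Psi_n+C\lambda K\mathcal E$. Since $\Psi_0/\mathcal E\le4R^2/\lambda$, we obtain
$$\Psi_n\le CK\mathcal E/\beta\qquad\text{for }n\ge n_1:=\big\lceil\log(R^2/\lambda)/(c\beta\lambda)\big\rceil.\tag{B.6}$$

*Wasserstein distance.* In both isoperimetric cases, $\alpha Q/K^2\le1/\beta$. Hence (A.4) gives $W_2^2(\nu_n,\pi)\le C\Psi_n/\beta$. Also $W_2^2(\mu_n,\nu_n)\le\Psi_n/K$ and $W_2^2(\rho_n,\mu_n)\le2\lambda d$. By (B.6), $W_2^2(\rho_n,\pi)\le CK\mathcal E/\beta^2$ for $n\ge n_1$, as required.

*Hellinger distance.* Let $N=\lceil1/(\beta\lambda)\rceil$. By (A.3),
$$\mathrm{Hel}^2(\rho_j,\pi)\le2\,\mathrm{Hel}^2(\rho_j,\nu_j)+2(I_j+5K\mathcal E)/\alpha.$$
Sum (B.5) over $N$ consecutive steps and use (B.6). For every $k\ge n_1$, this gives
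$$\frac1N\sum_{j=k}^{k+N-1}\mathrm{Hel}^2(\rho_j,\pi)\le a^2:=C\kappa\mathcal E.$$
By convexity, each average $\bar\rho_k=\frac1N\sum_{j=k}^{k+N-1}\rho_j$ with $k\ge n_1$ satisfies $\mathrm{Hel}(\bar\rho_k,\pi)\le a$. There is also some $k_0\in[n_1,n_1+N)$ with $\mathrm{Hel}(\rho_{k_0},\pi)\le a$.

Running the chain for $j$ steps maps $\rho_{k_0}$ to $\rho_{k_0+j}$ and $\bar\rho_{n_1}$ to $\bar\rho_{n_1+j}$. By data processing,
$$\mathrm{Hel}(\rho_{k_0+j},\pi)\le\mathrm{Hel}(\rho_{k_0},\bar\rho_{n_1})+\mathrm{Hel}(\bar\rho_{n_1+j},\pi)\le3a\qquad(j\ge0).$$
Since $n_1+N\le n_0$, the proof is complete. ∎

## Appendix C. Proofs of the main results

By Theorem A.8, to prove Theorems 1 and 2 it suffices to find an anchor with $\mathcal E\le C\eta/\kappa$. The requirement $\mathcal E\le1$ then follows from $\eta\le c$.

We use the following standard fact. A convex function with oscillation at most $a$ on a ball of radius $t+r$ is $(a/r)$-Lipschitz on the concentric ball of radius $t$.

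**Proof of Theorem 1.** Let $z$ be the center of the given ball. Put $r=r_0/3$, and let $\sigma$ be uniform on the ball of radius $r$ about $z$. Since $Q\le\kappa M$,
$$\gamma=\frac{126\,\eta}{\kappa(M+D)}\le\frac{c_0}Q$$
when $c$ is small.

The convex function $u+\frac K2|\cdot-z|^2$ has oscillation at most $D+\frac92Kr^2$ on the given ball. So, on the support of $\sigma$,
$$\ell_r\le D/r+7Kr\le7(D+M)/r.$$
Since $Kd\le M^2/R^2$, the first two terms of $\mathcal E$ are at most $C(\eta/\kappa)^2$.

From $\pi(B_R)\ge\frac12$ we get $u_*\le\log(2\operatorname{vol}B_R)$. As $r\ge\sqrt\lambda$,
$$H_\pi(\sigma)\le D+\log2+d\log(R/r)\le D+M.$$
Also $KW_2^2(\sigma,\pi)\le KR^2\le M$. The last term of $\mathcal E$ is therefore at most $2\gamma(M+D)\le C\eta/\kappa$. ∎

**Proof of Theorem 2.** Suppose that $\gamma\le c_0/Q$, and that $\sigma$ is $\pi$ conditioned on a subset of $B_{R/4}$ of mass $1-p\ge\frac12$. Then $\sigma\le2\pi$ and $H_\pi(\sigma)\le2p$. By (A.4),
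$$\gamma\big(H_\pi(\sigma)+KW_2^2(\sigma,\pi)\big)\le Cp.\tag{C.1}$$

(a) The step-size restriction gives $\gamma\le c_0/Q$. Condition $\pi$ on $B_{R/4}$. Then $p\le\lambda K$ by (A.2), and $\int\ell_r^2d\sigma\le2J_r$. Hence $\mathcal E\le C\lambda(J_r+Kd)$.

(b) Choose $r$ so that $\gamma=c_0/Q$, and put $t=2r\sqrt d$. Then $t^2(J+K)\le C\eta/\kappa$. For small $c$ this gives $Kt^2\le\frac1{16}$, and hence $r\le t\le R/4$. For $y$ with $u(y)<\infty$, define
$$\omega(y)=\max_{i,\pm}\big(u(y\pm te_i)-u(y)\big)_+,$$
where $(e_i)$ is the standard basis. Since $1-e^{-a/2}\ge\frac13\min\{1,a\}$ for $a\ge0$,
$$\int\min\{1,\omega\}^2d\pi\le9\sum_{i,\pm}\big\|\sqrt\pi(\cdot\pm te_i)-\sqrt\pi\big\|_{L^2}^2\le\tfrac92t^2J.$$
Condition $\pi$ on $B_{R/4}\cap\{\omega\le1\}$. Then $p\le\frac92t^2J+\lambda K\le\frac12$.

For $y$ in this set, the convex hull of the points $y\pm te_i$ lies in $\Omega$ and contains the ball of radius $2r$ about $y$. On that ball, the convex function $u+\frac K2|\cdot-y|^2$ is at most $u(y)+\omega(y)+Kt^2/2$. By convexity and symmetry about $y$, its oscillation there is at most $2\omega(y)+Kt^2$. Thus
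$$\ell_r(y)\le\frac{2(\omega(y)+Kt^2)}r,\qquad\text{so}\qquad\int\ell_r^2d\sigma\le Cd(J+K).$$
With (C.1), we get $\mathcal E\le C(\lambda d+t^2)(J+K)\le C\eta/\kappa$. ∎

**Proof of Corollary 1.** Take $t=1+2Km^2+4\log(1/\lambda K)$, and let $R$ be the smallest radius that is at least $4$ and satisfies (3.2). Since $|h(0)|\le L$, (2.1) gives
$$u_*\ge u(0)-8LR-32KR^2.$$
Theorem 1 therefore applies on $B_1$ with $D=9LR+32KR^2$. Choose $\lambda$ so that $\eta\le c\varepsilon^2$. The quantities $R$ and $M$ depend on $\lambda$ only through powers of $\log(1/\lambda)$, so we can take
$$1/\lambda=\tilde O\big(\kappa^2M(M+LR)^2/\varepsilon^4\big).$$
Substituting in $n_0$ gives the claim. ∎

**Proof of Corollary 2.** Put
$$R=4m+40\log(1/\lambda)/\sqrt\alpha,\qquad K=\max\{\alpha,L'(1+16R)^{l'}\}.$$
Then (WC) holds. Integrating over the ball of radius $\min\{1,K^{-1/2}\}$ shows that $\Delta=O(\log\log(1/\lambda))$. For small $\lambda$, Lemma A.1 applies with $t=5\log(1/\lambda)$.

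The quantities $\kappa,M,Q,1/\beta$ are polylogarithmic in $1/\lambda$, and $J_1<\infty$ by (F1). Theorem 2(a) gives $\mathrm{Hel}^2(\rho_n,\pi)=\tilde O(\lambda)$ for $n\ge n_0=\tilde O(1/\lambda)$.

Since $\rho_n\le\lambda^{-d/2}$, there is a constant $C_u$ such that
$$\log_+\frac{\rho_n(x)}{\pi(x)}\le P(x):=\tfrac d2\log(1/\lambda)+C_u(1+|x|)^{l'+2}.$$
By (A.1),
$$H_\pi(\rho_n)\le\Big(2+\sup_{B_{3R}}P\Big)\mathrm{Hel}^2(\rho_n,\pi)+\int_{B_{3R}^c}P\,d\rho_n.$$
The first term is $\tilde O(\lambda)$. The measure $\mu_n$ is supported in $B_{2R}$, so leaving $B_{3R}$ requires $|\xi|>R/\sqrt{2\lambda}$. The second term is therefore $O(\lambda)$, uniformly in $n$. ∎

**Proof of Corollary 3.** Driven by the same noise, the schemes with and without reset agree until the first exit from $B_R$. Their laws at time $n_0$ thus differ in total variation by at most $\sum_{k<n_0}q_k$.

Repeat the proof of Corollary 1 with
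$$t=C\big(1+Km^2+\log(1/\lambda K)\big)/\varepsilon,$$
so that $\Gamma\ge t/2$. Choose $\lambda$ so that $\eta\le c\varepsilon^2$ and $n_0\lambda K\mathcal E\le1$. An inverse polynomial $\lambda$ suffices, since $n_0\lambda$ depends on $\lambda$ only through logarithms. By (A.8), the probability of an exit is at most $\varepsilon/2$ when $C$ is large.

For the last assertion, use the anchor of Theorem 2(a) with $r=1$. Now $M=\tilde O(d/\varepsilon)$ and $n_0\lambda=\tilde O(1)$. All the conditions hold with $1/\lambda=\tilde O(d/\varepsilon^2)$. ∎

**Proof of Proposition 1.** Put $t=\sqrt\lambda$, and consider the intervals
$$A_1=[1-2t,1-t],\qquad A_2=[1-t,1],\qquad A_3=[1,1+t].$$
Then $\pi(A_1)=\pi(A_2)=:p\ge t/3$ and $\pi(A_3)\le p/100$.

The function $\log\rho(x)+x^2/(4\lambda)$ is convex, so $\rho(x)^2\le e^{1/2}\rho(x-t)\rho(x+t)$. By Cauchy–Schwarz,
$$\rho(A_2)^2\le e^{1/2}\rho(A_1)\rho(A_3).$$
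Each interval satisfies $|\sqrt{\rho(A_i)}-\sqrt{\pi(A_i)}|\le\mathrm{Hel}(\rho,\pi)$. If $\mathrm{Hel}(\rho,\pi)\le\sqrt p/10$, we would get $0.9^4\le e^{1/2}\cdot1.1^2\cdot0.2^2$, which is false. This proves the lower bound.

The target is log-concave with bounded variance, so (PI) holds with an absolute $\alpha$ [3]. Take $K=\alpha$ and $R=O(\log(1/\lambda))$. Theorem 1 applies with $D=0$ and $r_0=1$. Theorem 2(a) applies with $r=CQ\sqrt{\lambda M}$, for which $J_r\le Cr/\lambda$. Both give $\eta=\tilde O(\sqrt\lambda)$. ∎
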